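\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nloc}{N^{\mathrm{loc}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Metric entropy, projection volumes and duality]
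{Metric entropy, projection volumes and duality in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Metric entropy, duality of entropy numbers, projection volumes,
local entropy, Gaussian processes}
\subjclass[2020]{52A23, 52C17, 47B06, 41A46, 60G15}

\begin{abstract}
We determine the covering numbers of an arbitrary compact convex subset $K$ of
a Hilbert space up to a universal change of the radius:
\[
N(K,C\eps)\leqslant U(K,\eps)\,\Nloc(K,\eps)\leqslant N(K,\eps/C).
\]
Here $U(K,\eps)$ is the volume bound given by the best finite-dimensional
orthogonal projection, and $\Nloc(K,\eps)$ is the local covering number at the
single scale $\eps$. For symmetric $K$ the same formula holds for the dual
covering numbers. Hence the entropy numbers of every bounded operator whose
domain or target is a Hilbert space satisfy $e_n(u)\asymp e_n(u^*)$ with
universal constants. This removes the change of index from the duality theorem
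of Artstein, Milman and Szarek. The main tool is a structure theorem: a
symmetric convex set of local entropy $m$ has a projection of rank $O(m)$ whose
thickened fibres have total entropy $O(m)$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Metric entropy of convex sets}

In this paper $B$ is the closed unit ball of a real separable Hilbert space $H$,
and $N(K,\eps)$ is the least number of translates of $\eps B$ needed to cover
a set $K\subset H$. When Dudley \cite{Dud67} introduced the entropy
$\log N(K,\eps)$ into the study of Gaussian processes, he also asked how it is
related, for convex $K$, to the projection volumes
\[
\mathcal V_n(K):=\sup_{\rank P=n}\Vol_n(PK),\qquad \mathcal V_0(K):=1 .
\]
All projections in this paper are orthogonal.

At the level of exponents the picture is well understood. Dospolova, Germanskov
and Zaporozhets \cite{DGZ26} showed that for a compact Gaussian-bounded set the
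entropy exponent $\eta$, the growth order $\rho$ of the Wills functional and the
critical H\"older exponent $\alpha$ of the isonormal process are tied by
$\eta=2\rho/(2-\rho)$ and $\alpha=1-\eta/2$. Using a theorem of Milman and
Pisier \cite{MP87}, they deduced that
\begin{equation}\label{eq:exponents}
\limsup_{n\to\infty}\frac{\log\mathcal V_n(K)}{n\log n}=-\frac1\rho
\end{equation}
if $K$ is moreover convex and symmetric and $0<\rho<1$.

These identities concern $\log\log N(K,\eps)$. The non-asymptotic results of
Mourtada \cite{Mou25,Mou26} on the Wills functional and on small ball
probabilities involve $\log N(K,\eps)$ up to a constant factor. We ask for the
number $N(K,\eps)$ itself, for every compact convex set and at every scale. The
only loss we allow is a universal factor in the radius.

\subsection{Two lower bounds}

A convex set can be hard to cover for two evident reasons. The first is volume.
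Write $\kappa_n$ for the volume of the $n$-dimensional unit ball, with
$\kappa_0=1$. Projecting a covering gives
\begin{equation}\label{eq:U}
U(K,\eps):=\sup_{n\geqslant0}\frac{\mathcal V_n(K)}{\kappa_n\eps^n}
\leqslant N(K,\eps).
\end{equation}
The second is that a single small ball may contain many separated points of $K$.
This is measured by the \emph{local covering number} and the \emph{local entropy}
\[
\Nloc(K,\eps):=\max_{x\in K}N\bigl(K\cap(x+\eps B),\eps/4\bigr),
\qquad m_K(\eps):=\log\Nloc(K,\eps).
\]
One may think of $m_K(\eps)$ as the doubling dimension of $K$ at scale $\eps$.
Neither quantity suffices by itself. The local one misses the entropy of a large
Euclidean ball, and the volumes miss the entropy of a high-dimensional
cross-polytope; see Appendix~\ref{app:examples}.

\subsection{The duality problem}

Let $N(A,L)$ be the least number of translates of $L$ covering $A$, and let
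$K^\circ:=\{y:\la x,y\ra\leqslant1\text{ for all }x\in K\}$. For symmetric $K$,
the number $N(B,\eps K^\circ)$ measures, in the supremum norm, the unit ball of
the reproducing kernel Hilbert space of the isonormal process on $K$. This is the
covering number that enters small ball estimates \cite{KL93}.

The problem of comparing it with $N(K,\eps)$ is a case of Pietsch's duality
problem \cite{Pie72}. For a bounded operator $u\colon X\to Y$ between real Banach
spaces, the entropy numbers are
\[
e_n(u):=\inf\{\eps>0: N(u(B_X),\eps B_Y)\leqslant2^{n-1}\},
\]
and the problem is to compare $e_n(u)$ with $e_n(u^*)$. After contributions
including \cite{KM87,TJ87,BPST89,MS00}, Artstein, Milman and Szarek \cite{AMS04}
proved that
\begin{equation}\label{eq:AMS}
N(B,aK^\circ)\leqslant N(K,B)^b,\qquad N(K,aB)\leqslant N(B,K^\circ)^b
\end{equation}
for symmetric convex $K$, with universal $a,b\geqslant1$. Their method gives any
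$b>2$. Thus, if $X$ or $Y$ is a Hilbert space, $e_{\lceil bn\rceil}(u^*)$ is at
most a constant times $e_n(u)$, and conversely. This was extended to $K$-convex
spaces in \cite{AMST04}. Counterexamples for general spaces are given in the
recent preprint \cite{OAI26}.

The exponent $b$ is harmless when $e_n(u)$ decays like a power of $n$, but it
does not allow a termwise comparison in general. If $e_n(u)=e^{-\sqrt n}$, for
instance, \eqref{eq:AMS} bounds $e_n(u^*)$ only by a multiple of
$e^{-\sqrt{n/b}}$. To our knowledge, the termwise equivalence was known only for
special classes, such as operators between two Hilbert spaces and diagonal
operators \cite{GKS87}.

\subsection{Main results}

The product of the two lower bounds turns out to be the covering number.

\begin{theoremA}
There is a universal constant $C$ such that, for every nonempty compact convex
set $K\subset H$ and every $\eps>0$,
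\begin{equation}\label{eq:A1}
N(K,C\eps)\leqslant U(K,\eps)\,\Nloc(K,\eps)\leqslant N(K,\eps/C).
\end{equation}
Moreover, without any change of the radius,
\begin{equation}\label{eq:A2}
0\leqslant\log N(K,\eps)-\log U(K,\eps)\leqslant C\,m_K(\eps).
\end{equation}
\end{theoremA}

No symmetry, Gaussian boundedness or regularity of the entropy is assumed. The
entropy at scale $\eps$ accumulates over all scales between $\eps$ and
$\diam K$. Inequality \eqref{eq:A2} says that the volume of one projection
accounts for all of it, except for the cost of a bounded number of scales.

The same formula holds on the dual side, and this gives \eqref{eq:AMS} with $b=1$.

\begin{theoremB}
There is a universal constant $C$ such that, for every nonempty symmetric compact
convex set $K\subset H$ and every $\eps>0$,
\begin{equation}\label{eq:B}
N(B,C\eps K^\circ)\leqslant N(K,\eps)\leqslant N(B,C^{-1}\eps K^\circ).
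\end{equation}
If $X$ is a real Banach space and $u\colon X\to H$ or $u\colon H\to X$ is a
bounded operator, then
\[
C^{-1}e_n(u)\leqslant e_n(u^*)\leqslant C\,e_n(u)\qquad\text{for all }n\geqslant1 .
\]
\end{theoremB}

Some change of the radius is necessary: the constant in \eqref{eq:B} is at least
$\pi/2$ (Example~\ref{ex:cross}). Both theorems come from the following
description of convex sets with small local entropy.

\begin{theoremC}
There is a universal constant $C$ with the following property. Let $K\subset H$
be a nonempty symmetric compact convex set, let $\eps>0$, and put $m=m_K(\eps)$.
Then there is a projection $P$ of rank at most $Cm$ such that the slice
$K_1:=\{x\in K:\|Px\|\leqslant\eps\}$ satisfies
\[
\log N(K_1,t\eps)\leqslant C_\eta\,m\,t^{-\eta}
\qquad\text{for all }t\geqslant1\text{ and }0<\eta<2,
\]
where $C_\eta$ depends only on $\eta$.
\end{theoremC}

This is a statement of Freiman type: a bound on doubling, which is a metric
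condition, produces a linear structure of comparable dimension. It fails for
$\eta>2$ (Example~\ref{ex:cross}).

We also obtain a dimension-free Rogers--Shephard inequality for covering numbers
(Corollary~\ref{cor:difference}). For slowly varying entropy, where $\rho=0$ and
\eqref{eq:exponents} does not apply, we show that the volume bound is
asymptotically exact (Corollary~\ref{cor:slow}).

\subsection{Relation to earlier work and organization of the paper}

The closest earlier results are \eqref{eq:AMS}, the inequality
$N(K,L)\leqslant C^nN(L^\circ,K^\circ)$ of K\"onig and Milman \cite{KM87} for
symmetric bodies in $\R^n$, and the comparisons between sequences of entropy
numbers and volume numbers in \cite{MP87,PT89,Pis89}. Theorem~C lets us replace
the dimension $n$ in the K\"onig--Milman argument by the local entropy. We use
\eqref{eq:AMS} only for error terms, where the exponent $b$ does no harm.
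Theorems A and C do not depend on it.

Several ideas in the proofs are borrowed. Local entropy and its elementary
comparison with global entropy are standard in statistics; see \cite{YB99}.
Lemma~\ref{lem:ruzsa} is Ruzsa's covering argument \cite{Ruz99}. The first step of
Proposition~\ref{prop:ball} uses Maurey's empirical method \cite{Pis81} and is a
simple relative of the geometric lemma of Milman and Szarek \cite{MS00}. Metric
projections of Gaussian vectors were related to Gaussian widths in
\cite{Cha14,PZ26}. The range $\eta<2$ in Theorem~C parallels Pisier's theorem on
regular $M$-ellipsoids \cite{Pis89}.

Section~\ref{sec:prelim} gathers elementary facts on covering numbers and the
classical inequalities we need. Theorems C, A and B are proved, in this order, in
Section~\ref{sec:main}. The corollaries are proved in Appendix~\ref{app:proofs},
and Appendix~\ref{app:examples} contains examples.

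\section{Preliminaries}\label{sec:prelim}

All sets are nonempty, and symmetric means $K=-K$. The letters $c,C$ denote
positive universal constants which may change from line to line. For symmetric
$K$ we write $\|y\|_{K^\circ}:=\sup_{x\in K}\la x,y\ra$. If $K$ is also compact
and convex and $Q$ is a projection, then $QK\supset tQB$ holds if and only if
$\|y\|_{K^\circ}\geqslant t\|y\|$ for all $y\in QH$.

\subsection{Covering and packing numbers}

Let $L$ be symmetric and convex. A set is \emph{$L$-separated} if no difference
of two of its distinct points lies in $L$, and \emph{$\eps$-separated} if this
holds with $L=\eps B$. The largest size $M(A,L)$ of an $L$-separated subset of
$A$ satisfies
\begin{equation}\label{eq:packing}
M(A,2L)\leqslant N(A,L)\leqslant M(A,L).
\end{equation}
In a covering of a closed convex set by balls, the centers may be moved into the
set by the metric projection.

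\begin{lemma}\label{lem:ruzsa}
Let $A,L$ be symmetric convex sets with $N(A,L/5)<\infty$. Then
\[
N(2A,A+L)\,N(A,2L)\leqslant N(A,L/5),
\]
and $N(2^jA,A+2^jL)\leqslant N(2A,A+L)^j$ for every integer $j\geqslant1$.
\end{lemma}

\begin{proof}
Let $\{x_i\}\subset2A$ be $(A+L)$-separated and let $\{y_l\}\subset A/2$ be
$L$-separated. The points $x_i+y_l$ are distinct, $L$-separated, and lie in
$\frac52A$. Hence $M(2A,A+L)\,M(A/2,L)\leqslant M(\frac52A,L)$, and
\eqref{eq:packing} gives the first claim. If $2A\subset S+A+L$, then
$2^iA\subset2^{i-1}S+2^{i-1}A+2^{i-1}L$. Applying this for $i=j,\ldots,1$ gives
the second claim.
\end{proof}

\subsection{Local entropy}

\begin{lemma}\label{lem:local}
Let $K\subset H$ be compact and convex, and let $\eps>0$.
\begin{enumerate}
\item The function $m_K$ is nonincreasing, and $m_{K'}\leqslant m_K$ for compact
convex $K'\subset K$. Either $m_K(\eps)\geqslant\log2$, or $m_K(\eps)=0$ and
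$\diam K\leqslant\eps/2$.
\item If $K$ is symmetric, then
$\Nloc(K,\eps)\leqslant N\bigl((2\eps^{-1}K)\cap B,1/4\bigr)$.
\item For every $A\subset K$ and every integer $j\geqslant0$,
\[\log N(A,\eps)\leqslant\log N(A,2^j\eps)+j\,m_K(\eps).\]
\item $\log N(K,\eps/64)\geqslant\log N(K,\eps)+m_K(\eps)$.
\item $m_{K-K}(128\eps)\leqslant9\,m_K(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Nloc(K,\eps)=\max_{x\in K}N(\eps^{-1}(K-x)\cap B,1/4)$, and the sets
$\eps^{-1}(K-x)$ shrink as $\eps$ grows. If $\diam K>\eps/2$, then $K$ contains
two points whose distance lies in $(\eps/2,\eps]$, so
$\Nloc(K,\eps)\geqslant2$. This proves (1). For (2), use $K-x\subset2K$.

A ball of radius $2\eps$ containing a point $x\in K$ lies in $x+4\eps B$. Its
intersection with $K$ is therefore covered by
$\Nloc(K,4\eps)\leqslant\Nloc(K,\eps)$ balls of radius $\eps$. This is (3) for
$j=1$, and the general case follows from (1) by induction.

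For (4), take an $\eps$-separated set $S\subset K$ with $|S|\geqslant N(K,\eps)$.
For a suitable $x\in K$, take an $(\eps/16)$-separated set
$S'\subset K\cap(x+\frac\eps4B)$ with
$|S'|\geqslant\Nloc(K,\eps/4)\geqslant\Nloc(K,\eps)$. The $|S||S'|$ midpoints
$(s+s')/2$ lie in $K$ and are $(\eps/32)$-separated. Now use \eqref{eq:packing}.

For (5), let $\eps=1$ and $m=m_K(1)$. By (2) and \eqref{eq:packing}, it suffices
to bound the size of a $16$-separated family $v_i=x_i-y_i$, $i\in I$, with
$x_i,y_i\in K$ and $\|v_i\|\leqslant64$. Let $\mathcal N$ be a maximal
$2$-separated subset of $K$, and let $\pi\colon K\to\mathcal N$ move points by at
most $2$. Let $Z\subset K$ be $8$-separated with $|Z|\geqslant N(K,8)$. Consider
\[
I\times Z\ni(i,z)\longmapsto
\Bigl(\pi\bigl(\tfrac{z+x_i}2\bigr),\pi\bigl(\tfrac{z+y_i}2\bigr)\Bigr)=(p,p').
\]
This map is injective. Indeed, $\|p-p'-v_i/2\|\leqslant4$ determines $i$, and then
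$p$ determines $z$. By (3), there are at most $N(K,1)\leqslant e^{3m}|Z|$ choices
of $p$. Since $\|p-p'\|\leqslant64$, for each $p$ there are at most
$N(K\cap(p+64B),1)\leqslant e^{6m}$ choices of $p'$. Thus $|I|\leqslant e^{9m}$.
\end{proof}

\subsection{Volume inequalities}

Let $B^k$ be the unit ball of $\R^k$. For a compact convex set $A\subset\R^k$ and
$s\geqslant0$, the formulas of Steiner and Kubota \cite{Sch14} give
\begin{equation}\label{eq:steiner}
\Vol_k(A+sB^k)\leqslant
\sum_{i=0}^k\binom ki\frac{\kappa_k}{\kappa_{k-i}}\,s^i\,\mathcal V_{k-i}(A).
\end{equation}
The coefficients here are the intrinsic volumes $V_i(B^k)$. McMullen's bound
$W\leqslant e^{V_1}$ for the Wills functional $W=\sum_iV_i$ \cite{McM91}, together
with $V_1(B^k)\leqslant\sqrt{2\pi k}$, yields
\begin{equation}\label{eq:wills}
\sum_{i=0}^k\binom ki\frac{\kappa_k}{\kappa_{k-i}}\,s^i=W(sB^k)
\leqslant e^{s\sqrt{2\pi k}}.
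\end{equation}

We use two inequalities of Rogers and Shephard \cite{RS57,RS58}. The first states
that $\Vol_n(A-A)\leqslant4^n\Vol_n(A)$ for compact convex $A\subset\R^n$. It
implies
\begin{equation}\label{eq:RS1}
U(K-K,4\eps)\leqslant U(K,\eps).
\end{equation}
The second states that, for a symmetric convex body $A\subset\R^{k+n}$ and a
projection $P$ of rank $k$,
\begin{equation}\label{eq:RS2}
\Vol_k(PA)\,\Vol_n(A\cap\ker P)\leqslant\binom{k+n}n\Vol_{k+n}(A).
\end{equation}
Finally, the Bourgain--Milman inequality \cite{BM87} and the Blaschke--Santal\'o
inequality \cite{Sch14} state that every symmetric convex body $A\subset\R^n$
satisfies
\begin{equation}\label{eq:santalo}
c^n\kappa_n^2\leqslant\Vol_n(A)\Vol_n(A^\circ)\leqslant\kappa_n^2 .
\end{equation}

\subsection{Gaussian inequalities}

The following facts can be found in \cite{Bog98,Pis89}. Let $G$ be a standard
Gaussian vector in $\R^d$. For every finite set $V\subset\R^d$,
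\begin{equation}\label{eq:max}
\E\max_{v\in V}\la G,v\ra^2\leqslant C\log(2|V|)\max_{v\in V}\|v\|^2 .
\end{equation}
If $V$ is $\eps$-separated, Sudakov's minoration gives
$\E\max_{v\in V}\la G,v\ra\geqslant c\eps\sqrt{\log|V|}$. For a smooth Lipschitz
map $Z\colon\R^d\to\R^d$ with $\E Z(G)=0$, integration by parts and the Poincar\'e
inequality give
\begin{equation}\label{eq:poincare}
\E\la G,Z(G)\ra=\E\tr DZ(G),\qquad
\E\|Z(G)\|^2\leqslant\E\|DZ(G)\|_{\mathrm{HS}}^2 .
\end{equation}

\begin{theorem}[Dvoretzky--Milman \cite{Mil71}]\label{thm:dvoretzky}
Let $q$ be a norm on $\R^d$ with $q(y)\leqslant\|y\|$ for all $y$, and suppose that
$\E q(G)\geqslant s\sqrt d$ with $s>0$. Then $q(y)\geqslant\frac s2\|y\|$ on some
subspace of dimension at least $cs^2d$.
\end{theorem}

\subsection{The Artstein--Milman--Szarek theorem}

\begin{theorem}[{\cite{AMS04}}]\label{thm:AMS}
There are universal constants $a,b\geqslant1$ such that \eqref{eq:AMS} holds for
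every symmetric compact convex set $K\subset H$.
\end{theorem}

The theorem is stated in \cite{AMS04} for bodies in $\R^n$. The passage to $H$
uses \eqref{eq:packing} and the following observation, which we need again later.
If $K$ is bounded, symmetric and convex, then
\begin{equation}\label{eq:polytopes}
M(K,\eps B)=\sup_{K'}M(K',\eps B),\qquad
M(B,\eps K^\circ)=\sup_{K'}M(B,\eps K'^{\circ}),
\end{equation}
where $K'$ runs over the symmetric polytopes contained in $K$. Indeed, in both
cases the separation of a finite set is witnessed by finitely many points of $K$.

\section{Main results}\label{sec:main}

\subsection{From local entropy to Euclidean projections}

The entropy of a high-dimensional cross-polytope is invisible to volumes, and it
grows like $s^{-2}$ as the radius $s$ decreases. We first show that slower growth,
even over a bounded range of scales, forces a projection containing a large ball.

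\begin{proposition}\label{prop:ball}
Let $0<\eta<2$ and $\lambda\geqslant1$. There are $\delta,c_0\in(0,1)$, depending
only on $\eta$ and $\lambda$, with the following property. Let $T\subset B$ be a
symmetric compact convex set, let $\mu>0$, and suppose that
\[
\log N(T,1/4)\geqslant\mu,\qquad
\log N(T,s)\leqslant\lambda\mu s^{-\eta}\quad(\delta\leqslant s\leqslant1).
\]
Then $QT\supset c_0QB$ for some projection $Q$ of finite rank at least $c_0\mu$.
\end{proposition}

\begin{proof}
Let $p\geqslant2$ be an integer to be chosen below, and put $r=2^{-p}$ and
$\delta=r^2$. The constants $C_1,C_2,\ldots$ in this proof depend only on $\eta$
and $\lambda$, and in particular not on $p$.

Let $S$ be a maximal $\frac14$-separated subset of $T$. Then
$e^\mu\leqslant|S|\leqslant N(T,1/8)\leqslant e^{64\lambda\mu}$. As
$|S|\geqslant2$, we have $\log2\leqslant64\lambda\mu$. Put
$T_0:=\conv(S\cup(-S))\subset T$, identify its linear span with $\R^d$, and let
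$G,G'$ be independent standard Gaussian vectors there. By Sudakov's minoration,
\[
w:=\E\max_{x\in T_0}\la G,x\ra\geqslant c_1\sqrt\mu
\]
with a universal $c_1>0$.

\smallskip
\emph{Step 1: short vectors carry a small part of the width.}
For $p\leqslant i\leqslant2p$, choose a map $\pi_i\colon T_0\to T_0$ which moves
points by at most $2^{-i}$ and takes at most $\exp(\lambda\mu2^{i\eta})$ values.
Let $\mathcal A$ be the set of averages of $4^p$ points of $S\cup(-S)$, with
repetitions allowed. Then $\log|\mathcal A|\leqslant C_14^p\mu$. Define
\[
\xi_1:=\max_{y\in\mathcal A}|\la G,y-\pi_py\ra|,\qquad
\xi_2:=\max_{v\in\pi_p(T_0)}\frac{|\la G,v\ra|}{\|v\|}\qquad(0/0:=0).
\]
Write $y-\pi_py=(y-\pi_{2p}y)+\sum_{i=p+1}^{2p}(\pi_iy-\pi_{i-1}y)$ and apply
\eqref{eq:max} to each term. Since $\eta<2$, we get
\[
\E\xi_1\leqslant C_2\Bigl(4^{-p}\sqrt{4^p\mu}+\sum_{i>p}2^{-i}\sqrt{2^{i\eta}\mu}\Bigr)
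\leqslant C_3\sqrt\mu\,r^{1-\eta/2}.
\]
Likewise $\E\xi_2^2\leqslant C_4\mu r^{-\eta}$.

Every $x\in T_0$ is the mean of a probability measure on $S\cup(-S)$. The average
$Y$ of $4^p$ independent samples from this measure lies in $\mathcal A$, has mean
$x$, and satisfies $\E_Y\|Y-x\|\leqslant r$. Taking the expectation over $Y$ in
$\la G,Y\ra\leqslant\xi_1+\xi_2\|\pi_pY\|$, we obtain
\[
\la G,x\ra\leqslant\xi_1+\xi_2\,(\|x\|+2r)\qquad\text{for all }x\in T_0 .
\]
Hence, for every measurable map $Z\colon\R^d\to T_0$,
\[
\E\la G,Z(G)\ra\leqslant
C_5\sqrt\mu\,\Bigl(r^{1-\eta/2}+r^{-\eta/2}\bigl(\E\|Z(G)\|^2\bigr)^{1/2}\Bigr).
\]
Fix $p$ so large that $C_5r^{1-\eta/2}\leqslant c_1/6$. Then there is
$\theta=\theta(\eta,\lambda)\in(0,1)$ such that
\begin{equation}\label{eq:long}
\E\la G,Z(G)\ra\geqslant w/3\quad\Longrightarrow\quad\E\|Z(G)\|^2\geqslant2\theta .
\end{equation}

\emph{Step 2: a smooth near-maximizer.}
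Let $F(g)$ be the metric projection of $g/w$ onto $T_0$. It is the unique maximizer
in
\[
\varphi(g):=\max_{x\in T_0}\Bigl(\la g,x\ra-\frac w2\|x\|^2\Bigr).
\]
Thus $F$ is the gradient of the convex function $\varphi$, and it is odd and
$(1/w)$-Lipschitz. Since $T_0\subset B$, we have
$\la g,F(g)\ra\geqslant\varphi(g)\geqslant\max_{x\in T_0}\la g,x\ra-w/2$. It
follows that $w/2\leqslant\E\la G,F(G)\ra\leqslant w$.

Put
\[
Z(g):=\E F\Bigl(\frac{g+G'}{\sqrt2}\Bigr)\in T_0,\qquad
J(g):=DZ(g)=\E\Bigl[F\Bigl(\frac{g+G'}{\sqrt2}\Bigr)\otimes G'\Bigr].
\]
The map $Z$ is smooth, odd and $(1/w)$-Lipschitz, and it is again the gradient of
a convex function. So $J(g)$ is symmetric with eigenvalues in $[0,1/w]$.
Conditioning on $G+G'$ gives
\[
\E\la G,Z(G)\ra=\tfrac1{\sqrt2}\,\E\la G,F(G)\ra\in[w/3,w].
\]
By \eqref{eq:poincare} and \eqref{eq:long}, $\E\tr J(G)\leqslant w$ and
$\E\|J(G)\|_{\mathrm{HS}}^2\geqslant2\theta$. Hence there is $g\in\R^d$ such that
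the eigenvalues $s_i$ of $J(g)$ satisfy
\[
\sum_is_i\,(s_i-\theta/w)\geqslant\theta .
\]
Each term is at most $w^{-2}$. So the number $l$ of eigenvalues exceeding
$\theta/w$ is at least $\theta w^2$.

\smallskip
\emph{Step 3: the projection.}
Let $Q_0$ be the projection onto the span of the corresponding $l$ eigenvectors.
Since $F$ takes values in $T$,
\[
\E\|Q_0G'\|_{T^\circ}\geqslant
\E\Bigl\la F\Bigl(\frac{g+G'}{\sqrt2}\Bigr),Q_0G'\Bigr\ra
=\tr\bigl(Q_0J(g)\bigr)\geqslant\frac{l\theta}w\geqslant\theta^{3/2}\sqrt l .
\]
On the range of $Q_0$, the function $\|\cdot\|_{T^\circ}$ is a norm bounded by the
Hilbert norm. Theorem~\ref{thm:dvoretzky} gives a subspace of dimension at least
$c\theta^3l\geqslant c\theta^4c_1^2\mu$ on which
$\|y\|_{T^\circ}\geqslant\frac12\theta^{3/2}\|y\|$. The projection $Q$ onto this
subspace has the required properties.
\end{proof}

\subsection{From maximal volume to the structure theorem}

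The projection in Theorem~C is found by maximizing a weighted volume. Maximality
leaves no large Euclidean projections in the slice.

\begin{lemma}\label{lem:maximal}
Let $K\subset H$ be a symmetric compact convex set with
$m:=m_K(1)\geqslant\log2$. There is a projection $P$ of rank $k\leqslant Cm$ such
that $K_1:=\{x\in K:\|Px\|\leqslant1\}$ has the following property. If $Q$ is a
projection of finite rank $n\geqslant1$ and $QK_1\supset tQB$, then
\begin{equation}\label{eq:noballs}
t\leqslant C\bigl(1+\sqrt{m/n}\,\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For a projection $P$ of finite rank $k$, put
\[
\Psi(P):=m^{k/2}\Vol_k(PK+PB),\qquad\Psi(0):=1 .
\]
Since $\Psi(P)\leqslant N(K,1)(2\sqrt m)^k\kappa_k$, the function $\Psi$ is bounded.
Fix $P$ with $\Psi(P)\geqslant\frac12\sup\Psi$. Let $k$ be its rank, and put
$A:=PK+PB$.

We first bound $k$ by comparing $P$ with smaller projections. If $P'$ has rank
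$k-i$ and range in $PH$, then $P'A=P'K+P'B$. So $\Psi(P')\leqslant2\Psi(P)$ gives
$\Vol_{k-i}(P'A)\leqslant2m^{i/2}\Vol_k(A)$. By \eqref{eq:steiner} and
\eqref{eq:wills}, applied in $PH$,
\[
\Vol_k(A+9PB)\leqslant2e^{9\sqrt{2\pi km}}\Vol_k(A).
\]
On the other hand, Lemma~\ref{lem:ruzsa} and Lemma~\ref{lem:local}(3) give
\[
N(2K,K+8B)\leqslant N(K,1)/N(K,16)\leqslant e^{4m}.
\]
Hence $2A=2PK+2PB$ is covered by at most $e^{4m}$ translates of $A+9PB$. Comparing
volumes, we obtain $2^k\leqslant2\exp(4m+9\sqrt{2\pi km})$, and so $k\leqslant Cm$.

We now prove \eqref{eq:noballs} by comparing $P$ with a larger projection. We may
assume that $t>1$. Passing to a subspace of $QH$, we may also assume that
$n\leqslant\lceil m\rceil\leqslant3m$. For $y\in QH$ we have
$\|y\|_{K_1^\circ}\geqslant t\|y\|$ and $\|Py\|_{K_1^\circ}\leqslant\|y\|$. Therefore
\[
\|y-Py\|_{K_1^\circ}\geqslant(t-1)\|y\|\geqslant(t-1)\|y-Py\|.
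\]
Thus the projection $Q'$ onto $(I-P)QH$ has rank $n$, its range is orthogonal to
$PH$, and $Q'K_1\supset(t-1)Q'B$.

Put $P':=P+Q'$ and $A':=P'K+P'B$. Then $PA'=A$. For $x\in K_1$ we have
$Q'x=P'x-Px\in A'$, so $A'\cap\ker P\supset Q'K_1$. By \eqref{eq:RS2} and
$\Psi(P')\leqslant2\Psi(P)$,
\[
(t-1)^n\kappa_n\leqslant\binom{k+n}n\frac{\Vol_{k+n}(A')}{\Vol_k(A)}
\leqslant2\binom{k+n}nm^{-n/2}.
\]
Since $\kappa_n^{1/n}\geqslant2/\sqrt n$ and $\binom{k+n}n^{1/n}\leqslant e(1+k/n)$,
we get $t-1\leqslant e(1+k/n)\sqrt{n/m}$. Together with $n\leqslant3m$ and
$k\leqslant Cm$, this proves \eqref{eq:noballs}.
\end{proof}

\begin{proof}[Proof of Theorem C]
By scaling, let $\eps=1$. If $m=0$, then $\diam K\leqslant1/2$ and we take $P=0$.
Otherwise take $P$ from Lemma~\ref{lem:maximal}.

Fix $\eta\in(0,2)$. The function $m_{K_1}(t)$ vanishes for large $t$, so
$t^\eta m_{K_1}(t)$ attains its maximum $\Lambda$ over $t\in\{1,2,4,\ldots\}$ at
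some point $t_0$. For $t$ in this set, Lemma~\ref{lem:local}(3) gives
$\log N(K_1,t)\leqslant\sum_{i\geqslant0}m_{K_1}(2^it)$. Consequently,
\begin{equation}\label{eq:Lambda}
\log N(K_1,t)\leqslant\lambda_0\Lambda t^{-\eta}\quad\text{for all real }t\geqslant1,
\qquad\lambda_0:=\frac4{1-2^{-\eta}}.
\end{equation}
It remains to prove that $\Lambda\leqslant C_\eta m$. We may assume that
$\Lambda>m$. Then $\mu:=m_{K_1}(t_0)$ satisfies $0<\mu\leqslant m$ and
$m/\mu<t_0^\eta$. Since $\Lambda=t_0^\eta\mu$, it suffices to bound $t_0$ in terms
of $\eta$.

Let $T:=(2t_0^{-1}K_1)\cap B$. By Lemma~\ref{lem:local}(2),
$\log N(T,1/4)\geqslant\mu$. By \eqref{eq:Lambda},
\[
\log N(T,s)\leqslant\log N(K_1,st_0/2)\leqslant4\lambda_0\mu s^{-\eta}
\qquad\text{for }s\geqslant2/t_0 .
\]
Let $\delta,c_0$ be given by Proposition~\ref{prop:ball} for $\lambda=4\lambda_0$.
If $t_0<2/\delta$, we are done. Otherwise the proposition provides a projection $Q$
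of rank at least $c_0\mu$ with $QK_1\supset\frac12c_0t_0QB$. By \eqref{eq:noballs},
\[
\tfrac12c_0t_0\leqslant C\bigl(1+\sqrt{m/(c_0\mu)}\,\bigr)
\leqslant2Cc_0^{-1/2}t_0^{\eta/2}.
\]
As $\eta<2$, this bounds $t_0$.
\end{proof}

\subsection{The volume formula}

Theorem~C gives estimates with an additive error of the order of the local entropy.
The next lemma converts such an error into a change of the radius.

\begin{lemma}\label{lem:absorb}
Let $f,v,m\colon(0,\infty)\to[0,\infty)$ be nonincreasing, and let $q\geqslant2$ be
an integer. Suppose that, for all $\eps>0$,
\begin{enumerate}
\item[(i)] $f(q\eps)\leqslant v(\eps)+q\,m(\eps)$;
\item[(ii)] $f(\eps/q)\geqslant v(\eps)$;
\item[(iii)] $f(\eps/q)\geqslant f(\eps)+m(\eps)$.
\end{enumerate}
Then $f(D\eps)\leqslant v(\eps)+m(\eps)\leqslant f(\eps/D)$ for all $\eps>0$, where
$D=q^{q^2+2}$.
\end{lemma}

\begin{proof}
By (iii) and (ii),
$f(\eps/q^2)\geqslant f(\eps/q)+m(\eps/q)\geqslant v(\eps)+m(\eps)$. For the other
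inequality, put $\eps_1:=q^{q^2+1}\eps$. If $q\,m(\eps_1)\leqslant m(\eps)$, then
(i) gives $f(q\eps_1)\leqslant v(\eps)+m(\eps)$. Otherwise we apply (iii) $q^2$
times and then (i):
\[
f(\eps_1)+q^2m(\eps_1)\leqslant f(q\eps)\leqslant v(\eps)+q\,m(\eps)
\leqslant v(\eps)+q^2m(\eps_1).
\]
In this case $f(q\eps_1)\leqslant f(\eps_1)\leqslant v(\eps)$.
\end{proof}

Each of (i)--(iii) remains true when $q$ is increased, so the three conditions may
be checked with different constants. We always apply the lemma with
$v=\log U(K,\cdot)$ and $m=m_K$.

\begin{proof}[Proof of Theorem A]
The lower bound in \eqref{eq:A2} is \eqref{eq:U}. For the upper bound, let $\eps=1$
and $m=m_K(1)$, and assume first that $K$ is symmetric. Take $P$ and $K_1$ from
Theorem~C. Then $k:=\rank P\leqslant Cm$ and $N(K_1,1)\leqslant e^{Cm}$. By
\eqref{eq:steiner},
\begin{equation}\label{eq:volA}
\Vol_k(PK+PB)\leqslant2^k\kappa_k\,U(K,1).
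\end{equation}
Balls of radius $1/2$ centered at a $1$-separated set are disjoint, so
$N(PK,1)\leqslant4^kU(K,1)$.

If $x,x'\in K$ are projected into the same ball of radius $1$, then
$x-x'\in2K_1$. Hence $N(K,2)\leqslant N(PK,1)\,N(K_1,1)$. With
Lemma~\ref{lem:local}(3), we get
\[
N(K,1)\leqslant e^mN(K,2)\leqslant e^{Cm}U(K,1).
\]

Now let $K$ be arbitrary. We apply the symmetric case to $K-K$ and use
\eqref{eq:RS1} and Lemma~\ref{lem:local}(5):
\begin{equation}\label{eq:difference}
\log N(K-K,128\eps)\leqslant\log U(K,\eps)+C\,m_K(\eps).
\end{equation}
The set $K-K$ contains a translate of $K$, and
$\log N(K,\eps)\leqslant\log N(K,128\eps)+7m_K(\eps)$. This proves \eqref{eq:A2}.

Finally, $f=\log N(K,\cdot)$ satisfies (i) and (ii) by \eqref{eq:A2}, and (iii) by
Lemma~\ref{lem:local}(4). So Lemma~\ref{lem:absorb} gives \eqref{eq:A1}.
\end{proof}

The obvious bound for a difference body is $N(K-K,2\eps)\leqslant N(K,\eps)^2$.
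The square can be removed.

\begin{corollary}\label{cor:difference}
For every compact convex set $K\subset H$ and every $\eps>0$,
\[N(K-K,C\eps)\leqslant N(K,\eps).\]
\end{corollary}

\subsection{Duality of entropy}

\begin{proof}[Proof of Theorem B]
Put $f(\eps):=\log N(B,\eps K^\circ)$, which is finite by Theorem~\ref{thm:AMS}. We
verify the conditions of Lemma~\ref{lem:absorb} with a universal $q$. By scaling, it
suffices to do so at $\eps=1$. Write $m=m_K(1)$.

\smallskip
\emph{Condition (i).} Take $P$, $k$ and $K_1$ as in the proof of Theorem~A. Since
$K_1=K\cap(PB)^\circ$, its polar is the closed convex hull of $K^\circ\cup PB$, and
this lies in $K^\circ+PB$. By Theorem~\ref{thm:AMS},
\[
N(B,aK^\circ+aPB)\leqslant N(B,aK_1^\circ)\leqslant N(K_1,1)^b\leqslant e^{Cm}.
\]
Let $A:=PK+PB$, and let $A^\circ$ be its polar within $PH$. Then
$A^\circ\subset K^\circ\cap PB$. A packing argument, \eqref{eq:santalo} and
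\eqref{eq:volA} give
\[
N(PB,K^\circ)\leqslant\frac{\Vol_k(PB+\frac12A^\circ)}{\Vol_k(\frac12A^\circ)}
\leqslant\frac{3^k\kappa_k}{\Vol_k(A^\circ)}
\leqslant C^k\frac{\Vol_k(A)}{\kappa_k}\leqslant(2C)^kU(K,1).
\]
Combining the two coverings, we get $N(B,2aK^\circ)\leqslant e^{Cm}U(K,1)$.

\smallskip
\emph{Condition (ii).} Let $Q$ be a projection of rank $n$ with $\Vol_n(QK)>0$. The
polar of $QK$ within $QH$ is $K^\circ\cap QH$. By \eqref{eq:packing} and
\eqref{eq:santalo},
\[
N(B,\tfrac12K^\circ)\geqslant M(QB,K^\circ\cap QH)
\geqslant\frac{\kappa_n}{\Vol_n(K^\circ\cap QH)}\geqslant\frac{\Vol_n(QK)}{\kappa_n}.
\]
Thus $f(1/2)\geqslant\log U(K,1)$.

\smallskip
\emph{Condition (iii).} Let $T:=2K\cap B$, so that
$T^\circ\supset\frac14K^\circ+\frac12B$. By Lemma~\ref{lem:local}(2) and
Theorem~\ref{thm:AMS}, applied to $4aT$,
\[
e^{m/b}\leqslant N(4aB,T^\circ)\leqslant N(8aB,B+\tfrac12K^\circ).
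\]
Fix an integer $j$ with $2^j\geqslant8a$, and put $s:=2^{-j-1}$. Both parts of
Lemma~\ref{lem:ruzsa}, with $A=B$ and $L=sK^\circ$, give
\[
m\leqslant bj\log N(2B,B+sK^\circ)\leqslant bj\bigl(f(s/5)-f(2s)\bigr)
\leqslant bj\bigl(f(s/5)-f(1)\bigr).
\]
After scaling, this reads $f(s\eps/5)\geqslant f(\eps)+m_K(\eps)/(bj)$ for all
$\eps>0$. Since $m_K$ is nonincreasing, $\lceil bj\rceil$ iterations yield (iii).

\smallskip
Lemma~\ref{lem:absorb} now gives
\[
N(B,D\eps K^\circ)\leqslant U(K,\eps)\,\Nloc(K,\eps)\leqslant N(B,D^{-1}\eps K^\circ)
\]
with a universal $D$. Comparing this with \eqref{eq:A1} proves \eqref{eq:B}.

We turn to operators. By \eqref{eq:B}, \eqref{eq:packing} and \eqref{eq:polytopes},
every bounded symmetric convex set $K$ satisfies
\[
M(K,2C\eps B)\leqslant M(B,\eps K^\circ),\qquad
M(B,2C\eps K^\circ)\leqslant M(K,\eps B).
\]
For $u\colon X\to H$ take $K=u(B_X)$, so that $\|y\|_{K^\circ}=\|u^*y\|$. For
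$u\colon H\to X$ take $K=u^*(B_{X^*})$, so that $\|y\|_{K^\circ}=\|uy\|$. In each
case $M(K,\eps B)$ and $M(B,\eps K^\circ)$ are the $\eps$-packing numbers of the
images of the unit balls under the two operators. One more application of
\eqref{eq:packing} gives $e_n(u)\leqslant4Ce_n(u^*)$ and
$e_n(u^*)\leqslant4Ce_n(u)$.
\end{proof}

When the entropy varies slowly, a change of the radius is negligible, and our
inequalities become asymptotic equalities.

\begin{corollary}\label{cor:slow}
Let $K\subset H$ be a compact convex set with more than one point, and suppose that
$\log N(K,\eps/2)\sim\log N(K,\eps)$ as $\eps\to0$. Then
\[
\log N(K,\eps)\sim\sup_{n\geqslant0}\log\frac{\mathcal V_n(K)}{\kappa_n\eps^n}
\sim\log N\bigl(B,\eps(K-K)^\circ\bigr).
\]
\end{corollary}

\appendix

\section{Proofs of the corollaries}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:difference}]
Apply Lemma~\ref{lem:absorb} to $f=\log N(K-K,\cdot)$, with $v=\log U(K,\cdot)$ and
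$m=m_K$. Condition (i) is \eqref{eq:difference}. Since $K-K$ contains a translate of
$K$, condition (ii) follows from \eqref{eq:U}, and condition (iii) from parts (1)
and (4) of Lemma~\ref{lem:local}. Hence
$N(K-K,D\eps)\leqslant U(K,\eps)\Nloc(K,\eps)$, and \eqref{eq:A1} completes the
proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
By monotonicity, the hypothesis gives $\log N(K,s\eps)\sim\log N(K,\eps)$ for every
fixed $s>0$. Then $m_K(\eps)=o(\log N(K,\eps))$ by Lemma~\ref{lem:local}(4), and
\eqref{eq:A2} gives the first equivalence. By Theorem~B for $K-K$ and
Corollary~\ref{cor:difference}, the number $N(B,\eps(K-K)^\circ)$ lies between
$N(K,C\eps)$ and $N(K,\eps/C)$. This gives the second.
\end{proof}

\section{Examples}\label{app:examples}

\begin{example}[Euclidean balls]
For $K=B^d$ and $\eps\leqslant1$ we have $U(K,\eps)=\eps^{-d}$, while
$\Nloc(K,\eps)\leqslant9^d$ for all $\eps$. So the factor $U$ cannot be omitted
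from \eqref{eq:A1}.
\end{example}

\begin{example}[The cross-polytope]\label{ex:cross}
Let $O_d:=\conv\{\pm z_1,\ldots,\pm z_d\}$, where $z_1,\ldots,z_d$ is an
orthonormal basis of $H=\R^d$. This set shows three limits of our results.

\smallskip
\emph{The local factor is needed in Theorem A.} A projection $P$ of rank $n$
satisfies $\sum_i\|Pz_i\|^2=n$, so $\E\sum_i\la G,Pz_i\ra^4\leqslant3n$. Hence the
Gaussian width of $PO_d$ is at most $(3n)^{1/4}$, and Urysohn's inequality
\cite{Pis89} gives $(\mathcal V_n(O_d)/\kappa_n)^{1/n}\leqslant Cn^{-1/4}$. Thus,
for fixed $\eps$, the quantity $U(O_d,\eps)$ is bounded uniformly in $d$. However,
$N(O_d,\eps)\geqslant2d$ for $\eps\leqslant1/2$.

\smallskip
\emph{Theorem C fails for $\eta>2$.} Take $K=RO_d$ with an integer $R\geqslant2$,
and $\eps=1$. The averages of $16R^2$ vertices form a $\frac14$-net, so
$m\leqslant16R^2\log(2d)$. Let $P$ be any projection of rank at most $Cm$. For
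large $d$ we have $\sum_i\|RPz_i\|^2\leqslant d/2$, so at least half of the points
$Rz_i$ lie in $K_1$. Hence $\log N(K_1,R/2)\geqslant\log(d/2)$. Letting
$d\to\infty$, the bound of Theorem~C would give
$1\leqslant16\cdot2^\eta C_\eta R^{2-\eta}$. For $\eta>2$ this is false when $R$ is
large.

\smallskip
\emph{The constant in \eqref{eq:B} is at least $\pi/2$.} The polar of $O_d$ is the
cube $[-1,1]^d$, so $N(B,C\eps O_d^\circ)\geqslant\kappa_d(2C\eps)^{-d}$. As
$\eps\to0$,
\[
\eps^dN(O_d,\eps)\longrightarrow\frac{\vartheta_d\,2^d}{d!\,\kappa_d},
\]
where $\vartheta_d$ is the covering density of $B^d$. Therefore \eqref{eq:B} forces
$C^d\geqslant d!\,\kappa_d^2/(4^d\vartheta_d)$. It remains to note that
$(d!\,\kappa_d^2)^{1/d}\to2\pi$, and that $\vartheta_d^{1/d}\to1$ by Rogers'
theorem \cite{Rog57}.
\end{example}

\end{document}
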